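# Learning the uncertainty set of min–max robust regression in linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract** The choice of regularization under unknown covariate measurement errors is studied. The errors are nonrandom and lie in the uncertainty set of a norm whose shape and radius are unknown. We assume that the clean design is well conditioned on sparse vectors, with known bounds. For every family of absolute norms, we determine the factor by which ignorance of the norm inflates the optimal estimation error. Up to constants that depend on the conditioning, it equals one plus an explicit index, which measures whether two norms can exchange two disjointly supported directions. The index is at most two for the family comprising the LASSO, Ridge regression and the Elastic Net, so the choice among them costs only a constant factor. In the low-dimensional case, this guarantee is attained by convex programming. For the family of all symmetric norms and $s$-sparse coefficients, the index is of order $\sqrt s$. Under an additional small-ball condition, verifying the covariates of $O(\log s)$ random records removes this factor, whereas $o(\sqrt{\log s})$ records do not.

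**Keywords** Adaptive estimation · Measurement errors · Regularized regression · Validation data

## 1 Introduction

Covariates are often imputed, modelled or merged from sources of unknown quality. A distribution for the resulting errors is then hard to defend. Min–max robustification avoids one and only assumes that the error matrix belongs to an uncertainty set

$$\mathbb U_h=\{\Delta\in\mathbb R^{n\times p}: n^{-1/2}\|\Delta\gamma\|_2\le h(\gamma)\text{ for all }\gamma\in\mathbb R^p\},\tag{1}$$

where $h$ is a norm. Minimizing the worst residual norm over this set amounts to regularization with $h$ (El Ghaoui and Lebret 1997; Xu et al. 2010; Bertsimas and Copenhaver 2018). Burgard et al. (2021) extended the equivalence to the usual forms of the LASSO, Ridge regression and the Elastic Net, and applied it to linear mixed models (LMMs). They closed by asking how an optimal regularization can be found when nothing is known about the errors. The question is central to the approach, since robustness against $\mathbb U_h$ is of little use if the errors lie in a different set.

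Earlier guarantees start from some knowledge of the errors. Rosenbaum and Tsybakov (2010) use an entrywise bound, Herman and Strohmer (2010) use spectral bounds, and Loh and Wainwright (2012) use the error covariance. Recent work on adversarial and distributionally robust regression takes the geometry of the perturbations as given (Ribeiro et al. 2023; Nietert and Kuhn 2026; Stefansson et al. 2026). Cross validation does not settle the matter, because coefficient vectors that are far apart can predict equally well from contaminated covariates. We know of no earlier result that says when the shape of the uncertainty set can be learned.

We answer this question for the estimation of the fixed effects. The clean design is assumed to be well conditioned on sparse vectors, with known bounds. The unknown norm ranges over an arbitrary family $\mathcal H$ of absolute norms, that is, norms that depend only on the magnitudes of the coordinates. Up to constants depending on the conditioning, not knowing $h$ multiplies the optimal error by $1+\chi_s(\mathcal H)$, where

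$$\chi_s(\mathcal H)=\sup_{h_1,h_2\in\mathcal H}\ \sup_{a,u}\ \min\left\{\frac1{h_1(a)\,h_1^*(u)},\ \frac1{h_2(u)\,h_2^*(a)}\right\}.\tag{2}$$

Here $h^*$ is the dual norm, and $a,u$ are Euclidean unit vectors with disjoint supports of size at most $s$. We call (2) the *exchange index*. It is bounded for all regularizations that Burgard et al. (2021) treat explicitly. It grows polynomially when the LASSO has to be told apart from the group LASSO or from an $\ell_q$-penalty with $q>2$. For symmetric norms and designs with a small-ball property, we further show that a logarithmic number of verified records removes the loss.

Several tools are borrowed. Reducing estimation to pairs of indistinguishable explanations follows Donoho and Liu (1991) and Cohen et al. (2009). Our convex procedure combines the comparison principle of Lepski (1991) with sparse recovery arguments of Candès et al. (2006) and Adcock et al. (2019). The treatment of verified records uses the small-ball method (Mendelson 2015) and a geometric discretization of symmetric norms in the spirit of Andoni et al. (2017).

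Section 2 identifies the optimal error for a known uncertainty set. Section 3 contains the main theorem, values of the index and the convex procedure. Section 4 treats verified records, and Sect. 5 concludes. The proofs are collected in Appendices 1 to 6.

## 2 Min–max robust estimation under a known uncertainty set

### 2.1 Model

Consider the LMM

$$y=X\beta+\varepsilon,\qquad \varepsilon=Zb+e\sim N(0,V),\qquad \tilde X=X+D,\tag{3}$$

with random effects $b$, model errors $e$ and $V\ne0$. Only $y$ and $\tilde X$ are observed. The matrices $X,D\in\mathbb R^{n\times p}$ are nonrandom, and $D$ may depend on $X$ and $\beta$ in any way.

We write $\|\cdot\|$ for the Euclidean norm and $\|r\|_n=n^{-1/2}\|r\|$. The set of vectors with at most $j$ nonzero entries is $\mathbb S_j$. The symbols $c,C,C_0$ denote positive numerical constants.

**Assumption 1** For known $1\le s\le p$ and $\kappa\ge2$, we have $\beta\in\mathbb S_s$ and

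$$\|\gamma\|\le\|X\gamma\|_n\le\kappa\|\gamma\|\qquad\text{for all }\gamma\in\mathbb S_{2s}.$$

Any known positive lower constant can be brought to one by rescaling. The choice $s=p$ gives the low-dimensional setting, while small $s$ permits $p\gg n$. No condition is placed on $\tilde X$. A triple $(X,D,\beta)$ that satisfies Assumption 1 is called a *configuration*. Lower bounds are stated in the regime

$$\kappa\ge5,\qquad n\ge C_0\,s\log(ep/s),\tag{4}$$

in which suitably scaled Gaussian designs satisfy the assumption with high probability.

A norm $h$ is *absolute* if $h(\gamma)\le h(\tilde\gamma)$ whenever $|\gamma|\le|\tilde\gamma|$ componentwise. Its dual is then absolute as well. An absolute norm that is invariant under permutations is *symmetric*. The radius of the uncertainty set is part of $h$, so the Elastic Net corresponds to $h=\varphi_1\|\cdot\|_1+\varphi_2\|\cdot\|_2$.

### 2.2 The optimal error

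Let $P_S$ be the orthogonal projection onto the span of the columns of $\tilde X$ indexed by $S$. As loss function we take the seminorm

$$g(r)=\max_{|S|\le2s}\|P_Sr\|_n .$$

It discards the part of the residual that sparse combinations of the covariates cannot explain. We have $g\le\|\cdot\|_n$, with equality at $\tilde X\gamma$ for $\gamma\in\mathbb S_{2s}$. Define

$$Q_h(\gamma)=g(y-\tilde X\gamma)+h(\gamma).$$

For $\tilde X\neq0$, the rank-one argument of Bertsimas and Copenhaver (2018) gives $Q_h(\gamma)=\max_{\Delta\in\mathbb U_h}g(y-(\tilde X+\Delta)\gamma)$. We therefore call a minimizer $\hat\beta_h$ of $Q_h$ over $\mathbb S_s$ a min–max estimator.

The model errors enter through $\nu=g(\varepsilon)$, which satisfies

$$\mathrm E\,\nu\le4\bar\nu,\qquad \bar\nu=\sqrt{\lambda_{\max}(V)\,s\log(ep/s)/n}.\tag{5}$$

The measurement errors enter through the $K$-functional (Bergh and Löfström 1976)

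$$\omega_h(\beta)=\min_\gamma\{h(\gamma)+\|\beta-\gamma\|\}=\max\{f'\beta:\|f\|\le1,\ h^*(f)\le1\}.\tag{6}$$

**Proposition 1** *Let $h$ be an absolute norm.*

*(a) In every configuration with $D\in\mathbb U_h$, we have $\|\hat\beta_h-\beta\|\le3(\nu+\kappa\,\omega_h(\beta))$.*

*(b) Assume (4). For every $\beta\in\mathbb S_s$, there are two configurations with errors in $\mathbb U_h$ that generate the same data and have coefficients $\beta$ and $t\beta$, where $0<t\le1$ and $\|\beta-t\beta\|\ge\omega_h(\beta)/5$.*

Appendix 1 gives the proof. Thus $\omega_h(\beta)$ is the order of the unavoidable effect of the measurement errors, for each uncertainty set and each coefficient vector. A researcher who knows $h$ attains it by min–max robustification. This is our benchmark.

## 3 Optimal regularization under unknown measurement errors

### 3.1 The price of an unknown uncertainty set

Let $\mathcal H$ be a nonempty family of absolute norms. Since the radius is unknown, families are always taken to contain all positive multiples of their members. The *price* $\Pi(\mathcal H)$ is the infimum of all $A$ for which some estimator satisfies

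$$\mathrm P\big(\|\hat\beta-\beta\|\le A\,(\omega_h(\beta)+\bar\nu)\big)\ge3/4$$

for every $h\in\mathcal H$ and every configuration with $D\in\mathbb U_h$. The estimator may use $\mathcal H,s,\kappa$ and $V$, but not $h$.

The observed design rules out some norms. If $D\in\mathbb U_h$, then Assumption 1 implies

$$\|\gamma\|-h(\gamma)\le\|\tilde X\gamma\|_n\le\kappa\|\gamma\|+h(\gamma)\qquad\text{for all }\gamma\in\mathbb S_{2s}.\tag{7}$$

We call a norm with this property *compatible*. Write $\chi=\chi_s(\mathcal H)$, with the convention $\chi=0$ for $p=1$. The following procedure selects the compatible uncertainty set with the smallest worst-case loss, after inflating every set by $1+\chi$.

**Algorithm 1** Selection of the uncertainty set

1. Retain the norms $h\in\mathcal H$ that satisfy (7).
2. Minimize $Q_{(1+\chi)h}(\gamma)$ jointly over the retained $h$ and $\gamma\in\mathbb S_s$, up to a tolerance $\zeta>0$.
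3. Return the resulting pair $(\hat h,\hat\beta)$.

**Theorem 1** *Let $\mathcal H$ be any family of absolute norms.*

*(a) Let $\chi<\infty$. In every configuration, and for every $h\in\mathcal H$ with $D\in\mathbb U_h$, Algorithm 1 satisfies*

$$\|\hat\beta-\beta\|\le129(\kappa+1)^3\eta,\qquad\|\tilde X\hat\beta-X\beta\|_n\le3\eta,$$

*where $\eta=\nu+\kappa(1+\chi)\,\omega_h(\beta)+\zeta$.*

*(b) Under (4), whether $\chi$ is finite or not,*

$$\frac{1+\chi}{18}\le\Pi(\mathcal H)\le C\kappa^4(1+\chi).$$

Appendix 2 gives the proof. The lower bound comes from a simple ambiguity. Suppose that the observed covariates agree in the directions $a$ and $u$, so that $\tilde Xa=\tilde Xu$. Either direction may be the correct one, with the other overwritten by a copy of it. If $h_1(a)h_1^*(u)$ is small, then a multiple of $h_1$ allows $u$ to be overwritten while hardly disturbing $a$. If $h_2(u)h_2^*(a)$ is small, then a multiple of $h_2$ allows the reverse. The data cannot distinguish the two accounts.

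Part (a) shows that this is the only obstruction. Whenever error matrices of any rank make two distant explanations fit the same data, an exchange of two disjoint directions can be extracted from them.

The ambiguity requires errors that make the observed covariates nearly collinear, as happens when some are imputed from others. If $\|\tilde X\gamma\|_n\ge\|\gamma\|/2$ on $\mathbb S_{2s}$, the proof of Proposition 1 shows that the unpenalized fit already attains the benchmark for every $h$.

The theorem also covers domain mean prediction in the random intercept model. Let $\bar X_j$ be the correctly known population mean of the covariates in domain $j$. Let $\bar y_j$ and $\bar{\tilde x}_j$ be means over its $n_j$ sampled units, and let $\pi_j\in[0,1]$ be the shrinkage factor of the best predictor $\mu_j^{BP}$. For $\hat\mu_j=\bar X_j'\hat\beta+\pi_j(\bar y_j-\bar{\tilde x}_j'\hat\beta)$, Jensen's inequality and part (a) give

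$$\Big[\sum_j\frac{n_j}n(\hat\mu_j-\mu_j^{BP})^2\Big]^{1/2}\le\Big[\sum_j\frac{n_j}n\big(\bar X_j'(\hat\beta-\beta)\big)^2\Big]^{1/2}+3\eta .$$

### 3.2 The index of common regularizations

Let $\gamma_{[j]}$ retain the $j$ largest entries of $\gamma$ in absolute value, with $\gamma_{[0]}=0$. Put $w_h(j)=\max\{h(\gamma):\gamma\in\mathbb S_j,\|\gamma\|=1\}$. Let $\rho(h)$ be the smallest constant such that

$$w_h(j)\,\|\gamma-\gamma_{[j-1]}\|\le\rho(h)\,h(\gamma)\qquad\text{for all }\gamma\in\mathbb R^p,\ 1\le j\le p.\tag{8}$$

We always have $\rho(h)\ge1$, and $\rho(h)$ does not depend on the radius. It is small when vectors with a small penalty are close to sparse ones.

**Proposition 2**

*(a) Every family of absolute norms satisfies $\chi_s(\mathcal H)\le2\sup_{h\in\mathcal H}\rho(h)$.*

*(b) Every positive linear combination $h$ of $\ell_q$-norms with $1\le q\le2$ has $\rho(h)=1$. For $q\ge2$, we have $\rho(\ell_q)=p^{1/2-1/q}$.*

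*(c) If $s=p$ and $\mathcal H$ contains $\ell_1$ and a symmetric norm $h$, then $\chi_s(\mathcal H)\ge\rho(h)-1$.*

*(d) For $s<p$, the family of all symmetric norms has $\chi_s=\sqrt s$. For $s=p$, its index lies between $\sqrt{p-1}$ and $\sqrt p$.*

Appendix 3 gives the proof. We list the consequences under (4), for fixed $\kappa$.

**LASSO, Ridge regression and Elastic Net** By (a) and (b), the index is at most two. A single estimator attains the benchmark, up to a constant, for all of these uncertainty sets and all radii. Every $\ell_q$-penalty with $1\le q\le2$ may be added.

**Other symmetric penalties** For $s=p$, a family of symmetric norms that contains the LASSO has a price of exact order $\sup_h\rho(h)$. For the LASSO together with one $\ell_q$-penalty, the price is bounded if $q\le2$ and of order $p^{1/2-1/q}$ if $q>2$.

**Group LASSO** Take at least $r+1$ groups of size $r^2\le s$. Let $u$ be constant on one group, and let $a$ have $r$ equal entries in $r$ other groups. With $h_1=\ell_1$ and $h_2$ the group norm, both products in (2) equal $r^{-1/2}$. The price is thus at least of the order of the fourth root of the group size.

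**Weighted LASSO** If $p\ge2$ and the weights are unrestricted, two coordinate vectors give $\chi=\infty$.

### 3.3 A convex procedure

Algorithm 1 is not claimed to be computationally efficient. In the low-dimensional case $s=p$, it can be replaced by $p$ convex problems. Only LASSO uncertainty sets are used, and the smallest radius that passes a consistency check is selected.

**Algorithm 2** Selection of the LASSO radius

1. Set $\gamma^0=0$. For $j=1,\dots,p$, let $\gamma^j$ minimize $g(y-\tilde X\gamma)+\|\gamma\|_1/(4\sqrt j)$.
2. For $j=0,\dots,p$, set $\theta^j=\gamma^j_{[j]}$ and $R_j=g(y-\tilde X\theta^j)$.
3. Return $\hat\beta=\gamma^{\hat\jmath}$, where $\hat\jmath$ is the largest $j$ with $\|\gamma^j-\theta^i\|\le8R_i$ for all $0\le i\le j$.

**Theorem 2** *Let Assumption 1 hold with $s=p$. Simultaneously for all absolute norms $h$ with $D\in\mathbb U_h$, Algorithm 2 satisfies*

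$$\|\hat\beta-\beta\|\le C\kappa\big(\nu+\kappa\,\rho(h)\,\omega_h(\beta)\big).$$

Appendix 4 gives the proof. The procedure uses neither $\kappa$, nor the variance components, nor a family $\mathcal H$. By Theorem 1 and Proposition 2(c), under (4) it attains the optimal order of the price for every family of symmetric norms that contains the LASSO.

## 4 Regularization with an audit sample

When the index is large, additional information is needed. Validation data are a classical source (Carroll et al. 2006). We use them only to select the regularization, which takes very few records.

An *audit of size $k$* draws indices $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,n\}$ and reveals the corresponding rows $x_i'$ of $X$. The rows $d_i'$ of $D$ are then known for these records.

**Assumption 2** For some $\alpha,\tau\in(0,1]$ and every $\gamma\in\mathbb S_{2s}$, at most $\alpha n$ records satisfy $|x_i'\gamma|<\tau\|\gamma\|$.

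For independent centred normal rows with covariance at least $I_p$, this holds with $\tau=\alpha/2$ and probability at least $0.99$ once $n\ge C\alpha^{-2}s\log(ep/s)$. Indeed, each of the slabs concerned has probability at most $\tau$, and together they form a class of VC dimension $O(s\log(ep/s))$. The uniform law of large numbers for VC classes then applies (Vershynin 2018, Sect. 8.3).

### 4.1 Upper bound

Let $T_j(\gamma)=\|\gamma_{[j]}\|_1$. Fix an integer $B\ge2$, and put $m=\lceil\log_Bs\rceil$ and $j_t=\min(B^t,s)$. Each sequence $0=e_0,e_1,\dots,e_m$ with increments in $\{0,1\}$ defines a norm

$$N_e(\gamma)=\max_{0\le t\le m}B^{-e_t}\,T_{j_t}(\gamma).$$

**Algorithm 3** Selection by audit

1. List the min–max estimators $\hat\beta_{\varphi N_e}$ for all sequences $e$ and all integer powers of two $\varphi\in[1/(4\sqrt s),2\sqrt s]$.
2. Add the zero vector and a minimizer of $g(y-\tilde X\gamma)$ over $\mathbb S_s$.
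3. Return a listed vector that minimizes $g(y-\tilde X\gamma)+M(\gamma)$, where $M(\gamma)$ is the $\lceil k/2\rceil$-th smallest of $|d_{I_1}'\gamma|,\dots,|d_{I_k}'\gamma|$.

The list has at most $L=2+2^m(\log_2s+4)$ members.

**Theorem 3** *Let $0<\delta<1/3$, and let Assumptions 1 and 2 hold with $\alpha\le(\delta/L)^{4/k}/32$. Let $h$ be any symmetric norm with $D\in\mathbb U_h$. With probability at least $1-3\delta$ over the audit, Algorithm 3 satisfies*

$$\|\hat\beta-\beta\|\le\frac{5B^2}{\tau\sqrt{\alpha\delta}}\big(\nu+\kappa\,\omega_h(\beta)\big).$$

Appendix 5 gives the proof. For $B=2$ and $\alpha=2^{-9}$, the condition on $\alpha$ holds as soon as

$$k\ge\log_2(10s^2/\delta).$$

For fixed $\tau$ and $\delta$, such an audit replaces the price $\sqrt s$ by a constant. Its size does not depend on $n$, $p$, $V$ or the magnitude of the errors.

Smaller audits also help. Take $\alpha=(\delta/L)^{4/k}/32$ and suppose that Assumption 2 holds with $\tau=\alpha/2$, as it does for sufficiently large Gaussian designs. With $B=\max\{2,\lceil\exp\sqrt{(\log s)/k}\,\rceil\}$, we have $m\le1+\sqrt{k\log s}$. The factor in Theorem 3 is then at most

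$$C_\delta\exp\big(C\sqrt{(\log s)/k}\big),$$

where $C_\delta$ depends only on $\delta$. For such designs, one audited record lowers the factor from $\sqrt s$ to $s^{o(1)}$.

### 4.2 Lower bound

A bounded price cannot be reached with a bounded audit.

**Theorem 4** *Assume (4), $k\ge1$ and $\log s\ge Ck^2$. There is a covariance matrix $V=\sigma^2I_n$ with the following property. For every estimator that uses an audit of size $k$, there are a symmetric norm $h$ and a configuration with $D\in\mathbb U_h$, satisfying Assumption 2 with $\alpha=2^{-9}$ and $\tau=2^{-10}$, such that*

$$\mathrm P\Big(\|\hat\beta-\beta\|\ge c\Big(\frac{\log s}{k^2}\Big)^{1/12}\big(\omega_h(\beta)+\bar\nu\big)\Big)\ge0.8 .$$

Appendix 6 gives the proof. The audit size needed for a bounded price over all symmetric norms thus lies between the orders $\sqrt{\log s}$ and $\log s$. We have not closed this gap.

## 5 Conclusion

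For well conditioned clean designs and absolute norms, the exchange index decides whether the regularization can be determined from contaminated data. It also gives the order of the loss when it cannot. For the LASSO, Ridge regression and the Elastic Net, the question of Burgard et al. (2021) has a positive answer, with optimality understood up to constants and in the sense of Proposition 1. For general symmetric norms the answer is negative, but under a small-ball condition a logarithmic audit restores optimality.

The results have limits. They require known conditioning bounds for the clean design, and the powers of $\kappa$ have not been optimized. The noise bound (5) relies on measurement errors that do not depend on the model errors. The procedures reduce to convex programs only for $s=p$, and only in the case of Algorithms 2 and 3. Norms that are not absolute, and the exact audit size for symmetric norms, are left for future work.

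## Appendix 1: Proof of Proposition 1

We begin with three facts that are used throughout.

First, each $\|P_S\varepsilon\|$ is a $\lambda_{\max}(V)^{1/2}$-Lipschitz function of a standard normal vector, with mean at most $(2s\lambda_{\max}(V))^{1/2}$. At most $(ep/s)^{2s}$ sets $S$ need to be considered. Gaussian concentration and the maximal inequality give (5).

Second, consider a minimizer in (6). Clipping its $i$-th coordinate to the interval between $0$ and $\beta_i$ increases neither term. Hence there is a minimizer $\beta^\circ$ with

$$|\beta^\circ|\le|\beta|,\qquad|\beta-\beta^\circ|\le|\beta|.\tag{9}$$

If $D\in\mathbb U_h$, the identity $y-\tilde X\beta^\circ=\varepsilon+X(\beta-\beta^\circ)-D\beta^\circ$ and $\kappa\ge2$ give, for every $\lambda\ge1$,

$$Q_{\lambda h}(\beta^\circ)\le\nu+\kappa\|\beta-\beta^\circ\|+(1+\lambda)h(\beta^\circ)\le\nu+\kappa\lambda\,\omega_h(\beta).\tag{10}$$

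Third, let a matrix $G$ have $n$ independent $N(0,\Sigma)$ rows and assume (4). With probability at least $0.99$,

$$0.9\,(\gamma'\Sigma\gamma)^{1/2}\le\|G\gamma\|_n\le1.1\,(\gamma'\Sigma\gamma)^{1/2}\qquad\text{for all }\gamma\in\mathbb S_{4s}.\tag{11}$$

This follows from Vershynin (2018, Theorem 4.6.1) and a union bound over supports. In particular, there is a matrix $X_0$ with $2\|\gamma\|\le\|X_0\gamma\|_n\le4\|\gamma\|$ on $\mathbb S_{4s}$.

*(a)* Put $v=\hat\beta_h-\beta^\circ\in\mathbb S_{2s}$. By (7) and (10),

$$\|v\|\le g(\tilde Xv)+h(v)\le Q_h(\hat\beta_h)+Q_h(\beta^\circ)\le2(\nu+\kappa\omega_h(\beta)).$$

Adding $\|\beta-\beta^\circ\|\le\omega_h(\beta)$ proves the claim.

*(b)* We may assume $\beta\ne0$. Let $f$ attain the maximum in (6), and put $z=X_0\beta/\|X_0\beta\|_n$ and $D=zf'$. Then $D\in\mathbb U_h$ and $\|D\gamma\|_n\le\|\gamma\|$, so $X_0+D$ satisfies Assumption 1. Let

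$$t=\frac{\|X_0\beta\|_n}{\|X_0\beta\|_n+\omega_h(\beta)}.$$

Then $(X_0+D)t\beta=X_0\beta$. The configurations $(X_0,D,\beta)$ and $(X_0+D,0,t\beta)$ therefore generate the same data. The denominator of $t$ is at most $5\|\beta\|$, so $(1-t)\|\beta\|\ge\omega_h(\beta)/5$. ∎

## Appendix 2: Proof of Theorem 1

*(a)* Put $\lambda=1+\chi$, $(h_1,\beta_1)=(h,\beta^\circ)$ and $(h_2,\beta_2)=(\hat h,\hat\beta)$. Both norms are compatible. By (10) and the definition of the algorithm, $Q_{\lambda h_i}(\beta_i)\le\eta$ for $i=1,2$. With $v=\beta_1-\beta_2$ and $\eta_0=\eta/\lambda$, this gives

$$\|\tilde Xv\|_n\le2\eta,\qquad h_1(\beta_1)\le\eta_0,\qquad h_2(\beta_2)\le\eta_0 .$$

Since $\|\tilde X\beta^\circ-X\beta\|_n\le\kappa\omega_h(\beta)\le\eta$, the second assertion follows. For the first, it suffices to show that $t=\|v\|\le128(\kappa+1)^3\eta$. We may assume $t>12\eta$.

*Step 1: splitting the difference.* Let $v_1$ be the restriction of $v$ to the coordinates where $|\beta_1|\ge|\beta_2|$, and let $v_2=v-v_1$. Then $|v_i|\le2|\beta_i|$. The two vectors belong to $\mathbb S_s$, have disjoint supports, and satisfy $h_i(v_i)\le2\eta_0$.

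*Step 2: each part is large for the other norm.* By (9), we can write $v_1=x+z$ with $|x|,|z|\le|v_1|$ and $h_2(x)+\|z\|=\omega_{h_2}(v_1)$. The upper inequality in (7), applied with $h_1$, gives

$$\|\tilde Xz\|_n\le\kappa\|z\|+h_1(z)\le\kappa\|z\|+2\eta_0 .$$

The lower inequality, applied with $h_2$ to $v-z=x+v_2$, gives

$$t-\|z\|\le\|\tilde X(v-z)\|_n+h_2(x+v_2)\le2\eta+\kappa\|z\|+h_2(x)+4\eta_0 .$$

Hence $t\le(\kappa+1)\,\omega_{h_2}(v_1)+6\eta$, and so

$$\omega_{h_2}(v_1)\ge\mu:=\frac t{2(\kappa+1)}.$$

*Step 3: extracting an exchange.* By (6), there is an $f$ with $\|f\|\le1$, $h_2^*(f)\le1$ and $f'v_1\ge\mu$. Define $a$ by $a_i=\min\{|f_i|,2|v_{1i}|/\mu\}$. For every $i$, either $a_i=|f_i|$ or $|v_{1i}|<\mu|f_i|/2$. Therefore

$$\mu\le\sum_i|f_i||v_{1i}|\le\sum_ia_i|v_{1i}|+\frac\mu2\sum_if_i^2\le t\|a\|+\frac\mu2 .$$

Since $h_1$ and $h_2^*$ are absolute, we obtain

$$\|a\|\ge\frac1{4(\kappa+1)},\qquad h_1(a)\le\frac{4\eta_0}\mu=\frac{8(\kappa+1)\eta_0}t,\qquad h_2^*(a)\le1 .$$

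The support of $a$ lies in that of $v_1$. Repeating Steps 2 and 3 with the indices exchanged yields a vector $u$, supported within the support of $v_2$, with the same bounds for $\|u\|$, $h_2(u)$ and $h_1^*(u)$.

After $a$ and $u$ are normalized, both products in (2) are at most $128(\kappa+1)^3\eta_0/t$. The definition of $\chi$ gives

$$t\le128(\kappa+1)^3\chi\,\eta_0\le128(\kappa+1)^3\eta .$$

*(b)* The upper bound follows from (a) with $\zeta=\bar\nu$, because $\nu\le16\bar\nu$ with probability at least $3/4$.

For the lower bound, let $0<A<\chi$ and choose $h_1,h_2,a,u$ for which both products in (2) are at most $1/A$. The reflection $R=I_p-(a-u)(a-u)'$ exchanges $a$ and $u$ and maps $\mathbb S_{2s}$ into $\mathbb S_{4s}$. Hence both $X_0$ and $X_0R$ satisfy Assumption 1. With $z=X_0(a-u)$ and $T>0$, consider the configurations

$$(X_0,\ zu',\ Ta)\qquad\text{and}\qquad(X_0R,\ za',\ Tu).$$

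They generate the same data, since $X_0R+za'=X_0+zu'$ and $X_0Ru=X_0a$.

As $\|z\|_n\le4\sqrt2$, the error matrices lie in the uncertainty sets of $4\sqrt2\,h_1^*(u)\,h_1$ and $4\sqrt2\,h_2^*(a)\,h_2$, respectively. Both norms belong to $\mathcal H$, and both benchmarks are at most $4\sqrt2\,T/A$. The coefficient vectors are $\sqrt2\,T$ apart. Under a common distribution, the events of being at distance less than $T/\sqrt2$ from each are disjoint and cannot both have probability $3/4$. Letting $T\to\infty$ gives $\Pi(\mathcal H)\ge A/8$, and hence $\Pi(\mathcal H)\ge\chi/8$.

The same argument applied to Proposition 1(b) gives $\Pi(\mathcal H)\ge1/10$. The two bounds together imply the claim. ∎

## Appendix 3: Proof of Proposition 2

*(a)* Let $j_a$ be the smallest $j$ with $\|a_{[j]}\|^2\ge1/2$, and define $j_u$ likewise. By symmetry of (2), assume $j=j_u\le j_a$. From

$$\|u_{[j]}\|^2=u'u_{[j]}\le h_1^*(u)\,w_{h_1}(j)\,\|u_{[j]}\|$$

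we get $h_1^*(u)\,w_{h_1}(j)\ge2^{-1/2}$. Since $\|a-a_{[j-1]}\|\ge2^{-1/2}$, inequality (8) gives $\rho(h_1)h_1(a)\ge2^{-1/2}w_{h_1}(j)$. Thus $h_1(a)h_1^*(u)\ge1/(2\rho(h_1))$.

*(b)* For $q\le2$, we have $w_{\ell_q}(j)=j^{1/q-1/2}$. The entries of $\gamma-\gamma_{[j-1]}$ are at most $j^{-1/q}\|\gamma\|_q$ in absolute value, so

$$\|\gamma-\gamma_{[j-1]}\|^2\le\big(j^{-1/q}\|\gamma\|_q\big)^{2-q}\|\gamma\|_q^q=j^{1-2/q}\|\gamma\|_q^2 .$$

This is (8) with constant one. The inequality is preserved under positive combinations because $w_h(j)$ is sublinear in $h$. For $q\ge2$, we have $w_{\ell_q}(j)=1$, and the best constant is attained at $j=1$ by a constant vector.

*(c)* Assume $\rho=\rho(h)>1$. Choose $j$ and a vector $\gamma_1\ge\dots\ge\gamma_p\ge0$ with equality in (8) and $\|\gamma-\gamma_{[j-1]}\|=1$. Put $w=w_h(j)$, so that $h(\gamma)=w/\rho$. By symmetry, there is a nonnegative unit vector $a$ on the first $j$ coordinates with $h(a)=w$.

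Let $f$ be the restriction to these coordinates of a subgradient of $h$ at $a$. Then $h^*(f)\le1$ and $f'a=w$. Moreover, $\|f\|^2\le h(f)\le w\|f\|$. Equality in the Cauchy–Schwarz inequality forces $f=wa$, so $h^*(a)\le1/w$. Consequently,

$$\gamma_j\|a\|_1\le a'\gamma\le1/\rho .$$

Put $z=\gamma-\gamma_{[j]}$ and $u=z/\|z\|$. Then $\|z\|^2=1-\gamma_j^2\ge1-\rho^{-2}$. Both $\|a\|_1\|u\|_\infty$ and $h(u)h^*(a)$ are at most $1/(\rho\|z\|)$. Hence $\chi\ge(\rho^2-1)^{1/2}\ge\rho-1$.

*(d)* Let $a^\downarrow,u^\downarrow$ be the decreasing rearrangements of $|a|,|u|$. For symmetric $h$, we have $h(a)h^*(u)\ge(a^\downarrow)'u^\downarrow$. This inner product is at least $\|a\|_\infty\|u\|_\infty$. By Chebyshev's sum inequality, it is also at least $\|a\|_1\|u\|_1/s$. The product of these two bounds is at least $1/s$, so $\chi\le\sqrt s$.

For the converse, take $h_1=\ell_1$ and $h_2=\ell_\infty$. Let $a$ be a coordinate vector, and let $u$ be constant on $\min(s,p-1)$ other coordinates. ∎

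## Appendix 4: Proof of Theorem 2

Write $R(\theta)=g(y-\tilde X\theta)$, $\rho=\rho(h)$ and $\omega=\omega_h(\beta)$. Let $j$ be the largest integer in $\{1,\dots,p\}$ with $w_h(j)\le1/4$, or $j=0$ if there is none. We first show that

$$\|\gamma^j-\theta\|\le8R(\theta)\qquad\text{for every }\theta\in\mathbb S_j.\tag{12}$$

This is trivial for $j=0$. Otherwise, put $v=\gamma^j-\theta$ and $\varphi=1/(4\sqrt j)$. Split $v$ into blocks of $j$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt j$, so $h(v)\le\|v\|/4+\varphi\|v\|_1$. By (7),

$$\tfrac34\|v\|\le\|\tilde Xv\|_n+\varphi\|v\|_1 .$$

Since $\theta\in\mathbb S_j$, we have $\|\gamma^j\|_1-\|\theta\|_1\ge\|v\|_1-2\sqrt j\,\|v\|$. Together with $\|\tilde Xv\|_n\le R(\gamma^j)+R(\theta)$ and the optimality of $\gamma^j$, this gives

$$\|\tilde Xv\|_n+\varphi\|v\|_1\le2R(\theta)+\tfrac12\|v\| .$$

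The last two displays prove (12). In particular, $j$ passes the check in Algorithm 2. Thus $\hat\jmath\ge j$ and $\|\hat\beta-\theta^j\|\le8R_j$.

Now take $\theta=\beta^\circ_{[j]}$. Either $j=p$ or $w_h(j+1)>1/4$, so (8) gives $\|\beta^\circ-\theta\|\le4\rho\,h(\beta^\circ)$. Therefore

$$\|\beta-\theta\|\le4\rho\omega,\qquad R(\theta)\le\nu+\kappa\|\beta-\theta\|+h(\theta)\le\nu+5\kappa\rho\omega .$$

The vector $\theta^j$ is a nearest point to $\gamma^j$ in $\mathbb S_j$. Hence $\|\theta^j-\theta\|\le2\|\gamma^j-\theta\|\le16R(\theta)$. On $\mathbb S_{2j}$ we have $h\le\|\cdot\|/2$, so (7) gives $R_j\le R(\theta)+16(\kappa+\frac12)R(\theta)$. Altogether,

$$\|\hat\beta-\beta\|\le8R_j+16R(\theta)+4\rho\omega\le C\kappa(\nu+\kappa\rho\omega).\qquad∎$$

## Appendix 5: Proof of Theorem 3

We condition on $y$, so the list is fixed. Put $\eta=\nu+\kappa\omega_h(\beta)$ and $R(\gamma)=g(y-\tilde X\gamma)$. By (10), $R(\beta^\circ)+h(\beta^\circ)\le\eta$.

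*Step 1: the list contains a vector $\gamma^*$ with*

$$R(\gamma^*)+\|D\gamma^*\|_n\le2B^2\eta.\tag{13}$$

If $\beta^\circ=0$, take $\gamma^*=0$. Otherwise, set $e_t=\lceil\log_B(T_{j_t}(\beta^\circ)/T_1(\beta^\circ))\rceil$. The increments lie in $\{0,1\}$ because $T_{j_t}\le T_{j_{t+1}}\le BT_{j_t}$. The norm $N=N_e$ satisfies $N(\beta^\circ)=T_1(\beta^\circ)$ and $\|\cdot\|_\infty\le N\le\|\cdot\|_1$.

For $j\le s$, choose $t$ with $j_t\le j\le Bj_t$. Then

$$T_j(\gamma)\le B\,T_{j_t}(\gamma)\le B^{1+e_t}N(\gamma)\le B^2\frac{N(\gamma)}{N(\beta^\circ)}\,T_j(\beta^\circ).$$

For $\gamma\in\mathbb S_s$, the outer inequality extends to all $j\le p$. The Ky Fan dominance theorem states that $T_j(x)\le T_j(z)$ for all $j$ implies $h(x)\le h(z)$ for every symmetric norm (Bhatia 1997, Chap. IV). It yields

$$h\le\varphi^*N\ \text{ on }\mathbb S_s,\qquad\varphi^*=B^2h(\beta^\circ)/N(\beta^\circ).$$

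There are three cases.

- If $1/(4\sqrt s)\le\varphi^*\le\sqrt s$, choose a power of two $\varphi\in[\varphi^*,2\varphi^*]$ and $\gamma^*=\hat\beta_{\varphi N}$. The left side of (13) is at most $Q_{\varphi N}(\gamma^*)\le Q_{\varphi N}(\beta^\circ)\le2B^2\eta$.
- If $\varphi^*>\sqrt s$, then $\|\beta^\circ\|\le B^2h(\beta^\circ)$. For $\gamma^*=0$, we get $R(0)\le\nu+\kappa\|\beta\|\le B^2\eta$.
- If $\varphi^*<1/(4\sqrt s)$, then $h\le\|\cdot\|/4$ on $\mathbb S_s$, and so $h\le\|\cdot\|/2$ on $\mathbb S_{2s}$. Let $\gamma^*$ be the unpenalized fit. By (7), $\|\gamma^*-\beta^\circ\|\le2\|\tilde X(\gamma^*-\beta^\circ)\|_n\le4\eta$. Hence $R(\gamma^*)+h(\gamma^*)\le3\eta$.

*Step 2: three events.* For each listed $\gamma$, put $v=\gamma-\beta^\circ$. Call record $i$ bad for $\gamma$ if

$$|x_i'v|<\tau\|v\|\qquad\text{or}\qquad|\tilde x_i'v|>\alpha^{-1/2}\|\tilde Xv\|_n .$$

At most $2\alpha n$ records are bad. The probability that some listed vector has at least $k/4$ bad draws is at most $L2^k(2\alpha)^{k/4}\le\delta$.

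By Markov's inequality, the probability that at least $k/4$ draws satisfy $|d_i'\beta^\circ|>2\delta^{-1/2}h(\beta^\circ)$ is at most $\delta$. In the same way, $M(\gamma^*)>(2/\delta)^{1/2}\|D\gamma^*\|_n$ has probability at most $\delta$. We work outside these three events.

*Step 3: conclusion.* By (13) and the selection rule,

$$R(\hat\beta)+M(\hat\beta)\le2(2/\delta)^{1/2}B^2\eta .$$

At least $k/2$ draws satisfy $|d_i'\hat\beta|\le M(\hat\beta)$. One of them is not bad for $\hat\beta$ and also satisfies $|d_i'\beta^\circ|\le2\delta^{-1/2}\eta$. For this record and $v=\hat\beta-\beta^\circ$,

$$\tau\|v\|\le|\tilde x_i'v|+|d_i'\hat\beta|+|d_i'\beta^\circ|\le\frac{R(\hat\beta)+\eta}{\sqrt\alpha}+M(\hat\beta)+\frac{2\eta}{\sqrt\delta}\le\frac{4B^2\eta}{\sqrt{\alpha\delta}} .$$

Adding $\|\beta-\beta^\circ\|\le\eta$ completes the proof. ∎

## Appendix 6: Proof of Theorem 4

We construct many explanations that agree on unaudited records and are hard to separate on audited ones.

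*Step 1: coefficients.* For an integer $r\ge3$, put

$$w=75kr^3,\qquad m=rw,\qquad L=\lceil e^{25kr^2}\rceil,\qquad K=(rLm)^2 .$$

A uniform word in $\{1,\dots,r\}^w$ agrees with a fixed word in more than $2w/r$ positions with probability at most $e^{-w/(3r)}$, by the Chernoff bound. Greedy selection therefore gives $L$ words with at most $2w/r$ pairwise agreements. Identifying position–letter pairs with $\{1,\dots,m\}$, we obtain sets $J_1,\dots,J_L$ of size $w$ with $|J_j\cap J_l|\le2w/r$ for $j\ne l$.

A *block of level $t$* is a unit vector with $K^t$ nonzero entries of equal magnitude. Choose blocks $f_t$ of level $t$ for $1\le t\le m$, and blocks $f_{l,t}$ of level $m+t$ for $t\in J_l$, all with disjoint supports. They occupy at most $2LmK^{2m}\le\exp(C'k^2r^6)$ coordinates, where $C'$ is a numerical constant. Let $r$ be the largest integer for which this bound is at most $s$. By assumption, $r\ge3$ and $r\ge c\,(k^{-2}\log s)^{1/6}$. Define

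$$v_0=\frac1{\sqrt w}\sum_{t=1}^mf_t,\qquad v_l=\frac1{\sqrt w}\sum_{t\in J_l}f_t,\qquad q_l=\frac1{\sqrt w}\sum_{t\in J_l}f_{l,t},\qquad\beta_l=v_0-v_l+q_l .$$

Then $\beta_l\in\mathbb S_s$ and $\|\beta_l\|^2=r$. For $j\ne l$, we have $\|\beta_j-\beta_l\|\ge\sqrt2$ and $0\le v_j'v_l\le2/r$.

*Step 2: rearrangements.* Let $\gamma$ be any signed permutation of $\beta_j$. It consists of $m$ blocks with weight $w^{-1/2}$, at the levels $t\le m$ with $t\notin J_j$ and the levels $m+t$ with $t\in J_j$.

Blocks of different levels have inner product at most $K^{-1/2}$ in absolute value. Such pairs contribute at most $mK^{-1/2}=1/(rL)$ to each of $|v_j'\gamma|$ and $|q_l'\gamma|$. The vectors $v_j$ and $\gamma$ share no level. For $l\ne j$, the vectors $q_l$ and $\gamma$ share at most $2w/r$ levels. Moreover, the absolute inner products of one block with disjoint blocks of its own level sum to at most one. With $c_l=q_l'\gamma$, it follows that

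$$|v_j'\gamma|\le\frac1r,\qquad\max_{l\ne j}|c_l|\le\frac3r,\qquad\sum_{l\ne j}|c_l|\le2 .$$

Consequently,

$$\sum_{l\ne j}c_l^2\le\frac6r,\qquad\Big\|\sum_{l\ne j}c_lv_l\Big\|^2\le\frac6r+\frac2r\cdot4=\frac{14}r.\tag{14}$$

*Step 3: records.* Let $\xi$ and $\psi$ be standard normal on the span of $f_1,\dots,f_m$. Let $z$ be standard normal on the orthogonal complement of all $f_t$ and $q_l$. Let $G_0,\dots,G_L\sim N(0,1)$ and $e\sim N(0,1/r)$, with all variables independent. Under hypothesis $j$, the records are independent copies of

$$\tilde x=\xi+\sum_{l=1}^L(\xi'v_l)\,q_l+z,$$

$$x=\xi+(G_0-\xi'v_j)\,v_j+\frac\psi r+\sum_{l\ne j}G_lq_l+\Big(\xi'v_j+\frac{G_j}r\Big)q_j+z,\qquad y=x'\beta_j+e,$$

where sums over $l$ run over $1,\dots,L$. The covariance of $x$ lies between $I_p$ and $(1+r^{-2})I_p$. Furthermore,

$$x'\beta_j=\xi'v_0+r^{-1}\big(\psi'(v_0-v_j)+G_j\big).$$

The last term is $N(0,1/r)$ and independent of $\tilde x$. Thus the distribution of $(\tilde x,y)$ does not depend on $j$.

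For $d=\tilde x-x$ and $\gamma$ as in Step 2,

$$d'\gamma=(\xi'v_j-G_0)\,v_j'\gamma-\frac{\psi'\gamma+G_jc_j}r+\xi'\sum_{l\ne j}c_lv_l-\sum_{l\ne j}G_lc_l .$$

By (14), its standard deviation is at most

$$\frac{\sqrt2}r+\frac1{\sqrt r}+\sqrt{\frac{14}r}+\sqrt{\frac6r}\le\frac9{\sqrt r}.\tag{15}$$

*Step 4: information in the audit.* For an audited record, take as reference distribution the one with the same $\tilde x$, with $x=\xi+\psi/r+\sum_{l=1}^LG_lq_l+z$ and with $y=\xi'v_0+e$. Given $\tilde x$, it differs from hypothesis $j$ only in the distributions of $x'v_j$, of $x'q_j$, and of $y$ given $x$. The respective expected Kullback–Leibler divergences of hypothesis $j$ from the reference are at most

$$r^2,\qquad\log r+\frac1{2r^2},\qquad\frac12 .$$

Their sum is at most $2r^2$. For unaudited records, take their common distribution as the reference.

Let $j$ be uniform on $\{1,\dots,L\}$. Given the audit indices, the mutual information between $j$ and all observations is at most $2kr^2$. By Fano's inequality (Cover and Thomas 2006), every decoder fails with probability at least

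$$1-\frac{2kr^2+\log2}{\log L}\ge0.9 .$$

Hence $\|\hat\beta-\beta_j\|\ge2^{-1/2}$ with probability at least $0.9$.

*Step 5: fixing the design.* Multiply $x$, $\tilde x$ and $e$ by three. This changes neither the coefficients nor the information, and gives $V=9I_n/r$. The matrix $D$ has at most $s$ nonzero columns. By (11) and the remark after Assumption 2, the following statements hold together with probability at least $0.9$ if $C_0$ is large enough.

- The matrix $X$ satisfies Assumption 1, and Assumption 2 with $\alpha=2^{-9}$ and $\tau=2^{-10}$.
- For every $\gamma\in\mathbb R^p$, the norm $\|D\gamma\|_n$ is at most $1.1$ times the standard deviation of an entry of $D\gamma$.

Let $h(\gamma)$ be the maximum of $\|D\tilde\gamma\|_n$ over all signed permutations $\tilde\gamma$ of $\gamma$. Since $D\ne0$ almost surely, this is a symmetric norm, and $D\in\mathbb U_h$. On the event above, (15) gives $\omega_h(\beta_j)\le h(\beta_j)\le30/\sqrt r$. Also, $\bar\nu\le3/\sqrt r$.

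This event and the error event of Step 4 occur together with probability at least $0.8$. The triple $(j,X,D)$ is independent of the model errors and of the audit. Some admissible realization of it therefore satisfies, with conditional probability at least $0.8$,

$$\|\hat\beta-\beta_j\|\ge\frac1{\sqrt2}\ge\frac{\sqrt r}{47}\big(\omega_h(\beta_j)+\bar\nu\big).$$

The lower bound on $r$ from Step 1 completes the proof. ∎
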